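\documentclass[9pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assume}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newenvironment{ProofL}{\noindent{\em Proof of Lemma 1:\/}}{\hfill $\Box$\par}

\renewcommand{\t}{{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Cooperative Global $\mathcal{K}$-exponential Tracking for Mobile Robots Under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Xu, Su, and Cai on the global $\mathcal{K}$-exponential tracking of a leader by multiple nonholonomic robots. The control law and the assumptions are theirs: the leader's position is bounded, its angular velocity is persistently exciting and bounded together with its derivative, and a fixed directed network has a spanning tree rooted at the leader. First, the position error is written as a forced linear system, which is shown to contract at a rate independent of the initial state. This yields uniform global exponential stability, so the class $\mathcal{K}$ function in their theorem can be taken linear. Then, Gronwall's inequality shows that their sampled-data law gives global $\mathcal{K}$-exponential stability for all sufficiently fast sampling, periodic or not. An example shows that the linear bound can fail under sampling.
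\end{abstract}

\section{Introduction}\label{sec-intro}
A wheeled robot cannot move sideways, so it has to turn in order to remove a lateral error. For this reason, tracking results for such robots often require the reference angular velocity to be persistently exciting (PE). For a single robot, \cite{PLLN} obtained global $\mathcal{K}$-exponential tracking under this condition by treating the heading error and the position error as a cascade.

Cascade theory was combined with consensus protocols in \cite{FA,CJY}. Cooperative tracking was studied over balanced networks in \cite{DF}, over undirected networks in \cite{Dong}, and over trees in \cite{MLP}. Xu, Su, and Cai \cite{XSC} treated every directed network with a spanning tree rooted at the leader. They proved uniform global asymptotic stability (UGAS) and, as their main result, global $\mathcal{K}$-exponential stability \cite[Theorems 1 and 2]{XSC}. They also proved UGAS under fast periodic sampling \cite[Theorem 3]{XSC}. We know of no other proof of these theorems.

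Both the cascade method and the proof in \cite{XSC} start from the position dynamics at zero heading error. One must then prove that this nominal system is exponentially stable, and afterwards dominate a product of the heading and position errors. In \cite{XSC}, the first task is done by strictifying a Lyapunov function \cite{MM,ML}. The second takes a logarithmic rescaling, a change of supply function for integral input-to-state stability \cite{Ito}, an a priori bound in two cases, and another Lyapunov function whose weight depends on the initial state.

In this paper, the second task does not arise. We rotate the error of each follower by that follower's own heading, which removes the product term exactly. The resulting variable is the spatial group error, used by Hampsey, van Goor, and Mahony \cite{HGM} to design a different controller for one robot, with almost global asymptotic and local exponential stability. Under the assumptions of \cite{XSC} (Assumptions \ref{ass-1}--\ref{ass-3} below), we make three contributions.

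Firstly, Theorems 1 and 2 of \cite{XSC} are proved together by one integration by parts, one energy estimate of the type familiar from adaptive identification \cite{SM,Anderson}, and variation of constants. No theorem on cascades or on PE systems is invoked.

Secondly, the same proof gives a stronger conclusion. We show that the heading of every follower is PE with constants that do not depend on the initial errors. Hence the error bound is linear in the size $r_0$ of the initial error, whereas the bound constructed in \cite{XSC} grows exponentially in $r_0^2$.

Thirdly, Theorem 3 of \cite{XSC} follows by a perturbation argument, which also provides an exponential rate and allows aperiodic sampling.

Section \ref{sec-pre} states the problem and introduces the coordinates. Section \ref{sec-main} contains the two theorems and their proofs. Section \ref{sec-ex} gives an example, and Section \ref{sec-con} concludes.

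\textit{Notations}: $\jj$ is the imaginary unit, and ${}^*$ is the conjugate transpose. The real part $\re$ and inequalities between vectors are understood entrywise. $|\cdot|$ is the modulus or the Euclidean norm, while $\Vert\cdot\Vert$ is a weighted norm defined in Section \ref{sec-pre}. For a real function $g$ and an interval $S$, $|g|_{S}=(\int_S g^2)^{1/2}$. The vector of ones is $\mathbf{1}$. Class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero.

\section{Problem Formulation and Preliminaries}\label{sec-pre}
We identify the plane with $\Cx$. Robot $i$ has position $p_i=x_i+\jj y_i$, heading $\theta_i\in\R$, and real inputs $v_i,\omega_i$, and it obeys
\begin{align}\label{robot}
\dot p_i=v_ie^{\jj\theta_i},\quad \dot\theta_i=\omega_i,\quad i=0,1,\dots,N.
\end{align}
Robot $0$ is the leader. As in \cite{XSC}, its inputs $v_0(t),\omega_0(t)$ are known to all followers. The network is a fixed digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$, with weight $a_{il}>0$ if there is an edge from $l$ to $i$, and $a_{il}=0$ otherwise. Define $H\in\R^{N\times N}$ by
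\begin{align}\label{H}
(H\xi)_i=\sum_{l=0}^N a_{il}(\xi_i-\xi_l),\quad \xi\in\R^N,\quad \xi_0:=0.
\end{align}

\begin{Problem}\label{pro}
Find a distributed control law under which, from every initial state and every initial time $t_0\geq0$, the solution of \eqref{robot} exists on $[t_0,\infty)$ and satisfies $p_i-p_0\to0$ and $\theta_i-\theta_0\to0$ for $i=1,\dots,N$.
\end{Problem}

The following assumptions are those of \cite{XSC}.

\begin{assume}\label{ass-1}
For some $M>0$, $|x_0(t)|\leq M$ and $|y_0(t)|\leq M$ for all $t\geq0$.
\end{assume}

\begin{assume}\label{ass-2}
The function $\omega_0$ is differentiable, and there are $\bar\omega,T,\mu>0$ such that $|\omega_0(t)|\leq\bar\omega$, $|\dot\omega_0(t)|\leq\bar\omega$, and $\int_t^{t+T}\omega_0^2\,\dd\tau\geq\mu$ for all $t\geq0$.
\end{assume}

\begin{assume}\label{ass-3}
Node $0$ is the root of a directed spanning tree of $\bar{\mathcal G}$.
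\end{assume}

The network enters only through the next fact, which is standard \cite{Qu,ZLQL}. For completeness, it is proved in the Appendix.

\begin{Lemma}\label{lem-D}
Under Assumption \ref{ass-3}, there is $D=\diag(d_1,\dots,d_N)$ with $\min_i d_i=1$ such that $\xi^{\t}DH\xi>0$ for all nonzero $\xi\in\R^N$.
\end{Lemma}

Fix such a $D$ and put $\Vert\xi\Vert=(\xi^*D\xi)^{1/2}$ for $\xi\in\Cx^N$. There are then constants $0<a\leq b$ such that
\begin{align}\label{ab}
\xi^{\t}DH\xi\geq a\Vert\xi\Vert^2,\quad \Vert H\xi\Vert\leq b\Vert\xi\Vert,\quad \xi\in\R^N.
\end{align}

Let $\tilde z_i=e^{-\jj\theta_i}p_i$, so that $|\tilde z_0|\leq\sqrt2M$. The tracking errors of \cite{XSC} are
\begin{align*}
\bar\theta_i=\theta_i-\theta_0,\quad z_i=\bar x_i+\jj\bar y_i=\tilde z_i-\tilde z_0.
\end{align*}
Put $u_i=v_i-v_0$ and $\eta_i=\omega_i-\omega_0$. A symbol without its index denotes the vector of components $i=1,\dots,N$. Since $\dot{\tilde z}_i=v_i-\jj\omega_i\tilde z_i$,
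\begin{align}\label{err}
\dot{\bar\theta}=\eta,\quad \dot z=-\jj\diag(\omega)z+u-\jj\tilde z_0\eta.
\end{align}
We measure the state $X=[\bar x^{\t},\bar y^{\t},\bar\theta^{\t}]^{\t}$ by the norm $\Vert X\Vert=\Vert z\Vert+\Vert\bar\theta\Vert$, which satisfies
\begin{align}\label{equiv}
|X|\leq\Vert X\Vert\leq \bar d\,|X|,\quad \bar d=(2\max\nolimits_i d_i)^{1/2}.
\end{align}

Finally, let $U=\diag(e^{\jj\theta_1},\dots,e^{\jj\theta_N})$ and $q=Uz$. The matrix $U$ is unitary and commutes with $D$. Therefore
\begin{align}\label{q}
\Vert q\Vert=\Vert z\Vert,\quad \dot q=U(u-\jj\tilde z_0\eta).
\end{align}
Moreover, $p_i-p_0=q_i+(e^{\jj\bar\theta_i}-1)p_0$. Under Assumption \ref{ass-1}, Problem \ref{pro} is thus solved once $X(t)\to0$.

\section{Main Results}\label{sec-main}
We treat continuous feedback first, and then deduce the sampled-data result from it.

\subsection{Exponential Stability Under Continuous Feedback}
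With gains $k_\omega,k_v>0$, the control law of \cite{XSC} reads
\begin{align}\label{law}
\eta=-k_\omega H\bar\theta,\quad u=-k_vH\bar x.
\end{align}
It is distributed by \eqref{H}. Taking real and imaginary parts in \eqref{err}, \eqref{law} gives exactly the closed-loop system (8) of \cite{XSC}. By \eqref{q}, this system is equivalent to
\begin{subequations}\label{CL}
\begin{align}
\dot{\bar\theta}&=-k_\omega H\bar\theta,\label{CL-a}\\
\dot q&=-k_vUH\re(U^*q)+\jj k_\omega\tilde z_0UH\bar\theta.\label{CL-b}
\end{align}
\end{subequations}

\begin{Theorem}\label{thm-1}
Let Assumptions \ref{ass-1}--\ref{ass-3} hold, let $k_\omega,k_v>0$, and put $K=2+6Mb/a$. There is $\lambda\in(0,k_\omega a/2]$ such that, for every $t_0\geq0$ and every $X(t_0)$, the solution of \eqref{err}, \eqref{law} exists for all $t\geq t_0$ and satisfies
\begin{align}\label{GES}
\Vert X(t)\Vert\leq K\Vert X(t_0)\Vert e^{-\lambda(t-t_0)}.
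\end{align}
In particular, $|X(t)|\leq M_0(|X(t_0)|)e^{-\lambda(t-t_0)}$ with the class $\mathcal K$ function $M_0(r)=K\bar d\,r$. Hence the origin is globally $\mathcal K$-exponentially stable and UGAS, and \eqref{law} solves Problem \ref{pro}.
\end{Theorem}

\begin{Proof}
By \eqref{ab} and \eqref{CL-a}, $\frac{\dd}{\dd t}\Vert\bar\theta\Vert^2\leq-2k_\omega a\Vert\bar\theta\Vert^2$, so
\begin{align}\label{theta}
\Vert\bar\theta(t)\Vert\leq e^{-k_\omega a(t-t_0)}\Vert\bar\theta(t_0)\Vert.
\end{align}
Once $\bar\theta(\cdot)$ is fixed, so is $U(\cdot)$, and \eqref{CL-b} is a forced real-linear equation in $q$ with continuous coefficients. Its solution therefore exists for all $t\geq t_0$. We estimate it in three steps.

\textit{Step 1: Find $L,\beta>0$, independent of $t_0$ and $\bar\theta(t_0)$, such that}
\begin{align}\label{PE}
\int_t^{t+L}\cos^2(\theta_i(\tau)-\alpha)\,\dd\tau\geq\beta
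\end{align}
\textit{for all $t\geq t_0$, $\alpha\in\R$, and $i=1,\dots,N$.}
Let $\mathcal F$ be the real span of the entries of $s\mapsto e^{-k_\omega Hs}$. Its elements are analytic, so $|\cdot|_{[0,1]}$ is a norm on $\mathcal F$. By \eqref{theta}, they and their derivatives decay exponentially. As $\mathcal F$ is finite-dimensional, there is $c>1$ such that, for all $g\in\mathcal F$,
\begin{align}\label{norms}
\sup_{s\geq0}|g(s)|+\sup_{s\geq0}|\dot g(s)|+|g|_{[0,\infty)}\leq(c-1)|g|_{[0,1]}.
\end{align}
Take an integer $n$ with $L:=nT\geq1$ and $\sqrt{n\mu}\geq\max\{2c\bar\omega,8c^2\}$.

Shift time so that the window in \eqref{PE} is $[0,L]$. By \eqref{CL-a}, $g=\omega_i-\omega_0$ belongs to $\mathcal F$. Put
\begin{align*}
A=c\left(|\omega_i|_{[0,L]}+\bar\omega\right).
\end{align*}
Then $|g|_{[0,1]}\leq A/c$, so each term on the left of \eqref{norms} is at most $A-A/c$. The triangle inequality and Assumption \ref{ass-2} now give
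\begin{align*}
|\omega_i|\leq A,\quad|\dot\omega_i|\leq A,\quad \sqrt{n\mu}\leq|\omega_0|_{[0,L]}\leq A.
\end{align*}
By the choice of $n$, it follows that $A\geq8c^2$ and $|\omega_i|_{[0,L]}=A/c-\bar\omega\geq A/(2c)$. With $\psi=\theta_i-\alpha$, we have $\dot\psi=\omega_i$ and
\begin{align}\label{ident}
\omega_i^2=(\dot\omega_i\sin\psi+2\omega_i^2\cos\psi)\cos\psi-\frac{\dd}{\dd\tau}\Big(\frac{\omega_i\sin2\psi}{2}\Big).
\end{align}
Integrating over $[0,L]$ yields
\begin{align*}
\frac{A^2}{4c^2}\leq\int_0^L\omega_i^2\,\dd\tau\leq3A^2\int_0^L|\cos\psi|\,\dd\tau+A.
\end{align*}
Divide by $A^2$ and use $A\geq8c^2$ to get $\int_0^L|\cos\psi|\,\dd\tau\geq1/(24c^2)$. By the Cauchy--Schwarz inequality, \eqref{PE} holds with $\beta=(24c^2)^{-2}/L$.

\textit{Step 2: Show that the unforced part of \eqref{CL-b} contracts on every window of length $L$.}
Let $\zeta$ solve $\dot\zeta=-k_vUH\xi$, where $\xi=\re(U^*\zeta)$. By \eqref{ab},
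\begin{align}\label{energy}
\frac{\dd}{\dd t}\Vert\zeta\Vert^2=-2k_v\xi^{\t}DH\xi\leq-2k_va\Vert\xi\Vert^2.
\end{align}
Fix $s\geq t_0$ and let $E=(\int_s^{s+L}\Vert\xi\Vert^2\dd\tau)^{1/2}$. Since $\Vert\dot\zeta\Vert\leq k_vb\Vert\xi\Vert$, we have $\Vert\zeta(\tau)-\zeta(s)\Vert\leq k_vb\sqrt LE$ for $\tau\in[s,s+L]$. Hence
\begin{align*}
\Vert\re(U^*(\tau)\zeta(s))\Vert\leq\Vert\xi(\tau)\Vert+k_vb\sqrt LE.
\end{align*}
Writing $\zeta_i(s)=|\zeta_i(s)|e^{\jj\alpha_i}$, the square of the left side equals $\sum_id_i|\zeta_i(s)|^2\cos^2(\theta_i(\tau)-\alpha_i)$. Applying $|\cdot|_{[s,s+L]}$ to both sides and using \eqref{PE}, we obtain
\begin{align*}
\sqrt\beta\,\Vert\zeta(s)\Vert\leq(1+k_vbL)E.
\end{align*}
Inserting this into the integral of \eqref{energy} gives
\begin{align*}
\Vert\zeta(s+L)\Vert^2\leq(1-2\delta)\Vert\zeta(s)\Vert^2,\quad \delta=\frac{k_va\beta}{(1+k_vbL)^2}.
\end{align*}
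Here $0<\delta\leq1/4$, because $a\leq b$ and $\beta\leq L$. Thus $\Vert\zeta\Vert$ never increases, and each window multiplies it by at most $e^{-\delta}$. As $e^\delta\leq2$,
\begin{align}\label{trans}
\Vert\zeta(t)\Vert\leq2e^{-\delta(t-s)/L}\Vert\zeta(s)\Vert,\quad t\geq s\geq t_0.
\end{align}

\textit{Step 3: Add the forcing term.}
Let $\lambda=\min\{\delta/L,k_\omega a/2\}$. The last term of \eqref{CL-b} has norm at most $\sqrt2Mk_\omega b\Vert\bar\theta\Vert$. Variation of constants, \eqref{trans}, and \eqref{theta} give
\begin{align*}
&e^{\lambda(t-t_0)}\Vert q(t)\Vert\\
&\quad\leq2\Vert q(t_0)\Vert+2\sqrt2Mk_\omega b\Vert\bar\theta(t_0)\Vert\int_0^\infty e^{-k_\omega as/2}\dd s\\
&\quad=2\Vert q(t_0)\Vert+4\sqrt2M(b/a)\Vert\bar\theta(t_0)\Vert.
\end{align*}
Since $\Vert q\Vert=\Vert z\Vert$, adding \eqref{theta} proves \eqref{GES}. The Euclidean bound follows from \eqref{equiv}.
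\end{Proof}

\begin{Remark}
The variable $q_i=p_i-e^{\jj\bar\theta_i}p_0$ is the translational part of the spatial error of \cite{HGM}, and the absence of drift in \eqref{q} is Lemma 4.2 there. Step 2 is the classical estimate for gradient identification algorithms \cite{SM,Anderson}, written in the weighted norm; see \cite{CMP} for the sharpness of such estimates. The function differentiated in \eqref{ident} is a scalar counterpart of the cross term $\omega_0\bar x^{\t}D\bar y$ in \cite{XSC}, which in turn follows \cite{ML}.
\end{Remark}

\begin{Remark}
The ingredient that we have not found in earlier work is the uniformity in Step 1. Adding a decaying signal to $\omega_0$ preserves PE, but in general not with uniform constants, since the signal may cancel $\omega_0$ for a long time. A signal in $\mathcal F$ cannot do so. If it is of moderate size on $[0,1]$, then \eqref{norms} bounds its total energy. If it is large there, then the follower is already turning fast. The single quantity $A$ covers both situations.
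\end{Remark}

\subsection{Extension to Sampled-Data Feedback}
Let $0\leq t_0<t_1<\cdots$ be sampling instants with $t_k\to\infty$. The sampled-data law of \cite{XSC}, considered there for equally spaced instants, is
\begin{align}\label{slaw}
\eta(t)=-k_\omega H\bar\theta(t_k),\quad u(t)=-k_vH\bar x(t_k)
\end{align}
for $t\in[t_k,t_{k+1})$.

\begin{Theorem}\label{thm-2}
Let Assumptions \ref{ass-1}--\ref{ass-3} hold and let $k_\omega,k_v>0$. With $K$ and $\lambda$ as in the proof of Theorem \ref{thm-1}, put
\begin{align*}
\kappa=\bar\omega+b\,(k_v+k_\omega+\sqrt2Mk_\omega),\quad T^*=\frac{\lambda}{10K\kappa^2}.
\end{align*}
If $t_{k+1}-t_k\leq T^*$ for all $k$, then every solution of \eqref{err}, \eqref{slaw} exists for all $t\geq t_0$ and satisfies
\begin{align}\label{KES}
\Vert X(t)\Vert\leq K\Vert X(t_0)\Vert\, e^{4K\kappa\Vert\bar\theta(t_0)\Vert/\lambda}\,e^{-\lambda(t-t_0)/2}.
\end{align}
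Hence the origin is globally $\mathcal K$-exponentially stable and UGAS, and \eqref{slaw} solves Problem \ref{pro}.
\end{Theorem}

\begin{Proof}
On each sampling interval, $u$ and $\eta$ are constant and \eqref{err} is affine in the state, so solutions exist for all $t\geq t_0$. From $\lambda\leq k_\omega a\leq k_\omega b\leq\kappa$ we get
\begin{align*}
\lambda T^*\leq\kappa T^*\leq1/5,\quad k_\omega b^2T^*\leq a.
\end{align*}
Write $\vartheta(t)=\Vert\bar\theta(t_k)\Vert$ for $t\in[t_k,t_{k+1})$.

\textit{Step 1: Show that $\vartheta$ is integrable.}
Let $h=t_{k+1}-t_k$. Then $\bar\theta(t_{k+1})=(I-hk_\omega H)\bar\theta(t_k)$. By \eqref{ab}, this multiplies $\Vert\bar\theta\Vert^2$ by at most
\begin{align*}
1-2hk_\omega a+h^2k_\omega^2b^2\leq1-hk_\omega a\leq e^{-2\lambda h}.
\end{align*}
Thus $\vartheta(t)\leq e^{\lambda T^*}e^{-\lambda(t-t_0)}\Vert\bar\theta(t_0)\Vert$, and
\begin{align}\label{int}
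\int_{t_0}^\infty\vartheta\,\dd t\leq\frac2\lambda\Vert\bar\theta(t_0)\Vert.
\end{align}

\textit{Step 2: Compare the system with a stable linear one.}
Let $\dot X=F(t)X$ be the linear system obtained from \eqref{err}, \eqref{law} by replacing $\diag(\omega)$ with $\omega_0I$. The substitution $q=e^{\jj\theta_0}z$ puts it in the form \eqref{CL} with $U=e^{\jj\theta_0}I$. Also, $\theta_0$ satisfies \eqref{PE}, which is the case $\bar\theta\equiv0$ of that inequality. Steps 2 and 3 of the previous proof therefore bound the transition matrix of $F$ by $Ke^{-\lambda(t-s)}$.

Now let $X$ solve \eqref{err}, \eqref{slaw}, and let $t\in[t_k,t_{k+1})$. By \eqref{q}, $\Vert\dot q\Vert+\Vert\dot{\bar\theta}\Vert\leq\kappa\Vert X(t_k)\Vert$. Since $\Vert X\Vert=\Vert q\Vert+\Vert\bar\theta\Vert$ and $\kappa T^*\leq1/2$,
\begin{align*}
\tfrac12\Vert X(t_k)\Vert\leq\Vert X(t)\Vert\leq\tfrac32\Vert X(t_k)\Vert.
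\end{align*}
As $d_i\geq1$, we have $|\eta_i|\leq\Vert\eta\Vert\leq\kappa\vartheta$, and so $|\omega_i|\leq\kappa(1+\vartheta)$. Then \eqref{err} gives $\Vert\dot X\Vert\leq\frac52\kappa(1+\vartheta)\Vert X(t_k)\Vert$ on the interval, whence
\begin{align*}
\Vert X(t)-X(t_k)\Vert\leq5\kappa T^*(1+\vartheta)\Vert X(t)\Vert.
\end{align*}
The difference $\dot X-FX$ consists of the sampling errors in $u$ and $\eta$ and of the term $-\jj\diag(\eta)z$. Consequently,
\begin{align}\label{pert}
\Vert\dot X-FX\Vert&\leq\kappa\Vert X(t)-X(t_k)\Vert+\kappa\vartheta\Vert X(t)\Vert\notag\\
&\leq(5\kappa^2T^*+2\kappa\vartheta)\Vert X(t)\Vert.
\end{align}

\textit{Step 3: Apply Gronwall's inequality.}
Let $m(t)=e^{\lambda(t-t_0)}\Vert X(t)\Vert$. Variation of constants, \eqref{pert}, and $5K\kappa^2T^*=\lambda/2$ give
\begin{align*}
m(t)\leq Km(t_0)+\int_{t_0}^t\Big(\frac\lambda2+2K\kappa\vartheta(s)\Big)m(s)\,\dd s.
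\end{align*}
Gronwall's inequality and \eqref{int} yield \eqref{KES}. By \eqref{equiv}, this is a $\mathcal K$-exponential bound in the Euclidean norm, with $M_0(r)=K\bar d\,r\,e^{4K\kappa\bar d r/\lambda}$.
\end{Proof}

\begin{Remark}
Step 3 is the usual robustness argument for exponentially stable systems; see, e.g., \cite[Chapter 9]{Khalil}. It replaces the analysis of two cases and three switching situations in the proof of \cite[Theorem 3]{XSC}.
\end{Remark}

\begin{Remark}
Theorems \ref{thm-1} and \ref{thm-2} contain the statements of all three theorems of \cite{XSC}. The proofs in \cite{XSC} also produce a strict Lyapunov function in closed form, which ours do not. Our constants $\lambda$ and $T^*$ are conservative, and we do not claim that they improve numerically on those of \cite{XSC}.
\end{Remark}

\section{An Example}\label{sec-ex}
This section shows that \eqref{KES} cannot in general be replaced by a linear bound such as \eqref{GES}, however small the sampling period is. Take $N=1$ and $H=D=1$. Let the leader spin at the origin, with $p_0\equiv0$, $v_0\equiv0$, and $\omega_0\equiv1$, so that Assumptions \ref{ass-1}--\ref{ass-3} hold. Apply \eqref{slaw} with any period $T_0\in(0,1/k_\omega)$, starting from $z(t_0)=\bar\theta(t_0)=r>0$.

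On $[t_k,t_{k+1})$, the follower turns at the constant rate
\begin{align*}
\Omega_k=1-k_\omega(1-k_\omega T_0)^kr,
\end{align*}
and $\dot q=-k_ve^{\jj\theta_1(t)}\bar x(t_k)$. If $\Omega_k\neq0$, integration gives
\begin{align*}
|q(t_{k+1})-q(t_k)|\leq\frac{2k_v}{|\Omega_k|}|q(t_k)|.
\end{align*}
For each fixed $k$, $|\Omega_k|\to\infty$ as $r\to\infty$, so induction on $k$ shows that $|q(t_k)|/r\to1$. Hence
\begin{align*}
\liminf_{r\to\infty}\frac{\Vert X(t_k)\Vert}{\Vert X(t_0)\Vert}\geq\frac12\quad\text{for every }k,
\end{align*}
which rules out \eqref{GES} for any positive constants $K$ and $\lambda$.

\section{Conclusions}\label{sec-con}
Under Assumptions \ref{ass-1}--\ref{ass-3}, the tracking theorem of \cite{XSC} follows from two facts. The spatial position error obeys a forced linear equation, and the headings that appear in this equation are PE uniformly over all initial states. This gives uniform global exponential stability under continuous feedback and, by perturbation, global $\mathcal K$-exponential stability under sufficiently fast sampling. Both the weight $D$ and the space $\mathcal F$ depend on the network being fixed, so switching networks would need a further idea.

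\appendix

\begin{ProofL}
We first show that $H\xi\geq0$ implies $\xi\geq0$. Suppose instead that the smallest entry $\xi_i$ is negative. Every term in \eqref{H} is then nonpositive, and therefore zero, so $\xi_l=\xi_i$ whenever $a_{il}>0$. Following the spanning tree back to its root gives $\xi_0<0$, a contradiction.

Applying this to $\pm\xi$ with $H\xi=0$ shows that $H$ is invertible. Applying it to the columns of $H^{-1}$ shows that they are nonnegative. None of them is zero, so $d=(H^{-1})^{\t}\mathbf1$ has positive entries. Let $D=\diag(d)$, a known choice of weights (see \cite{ZLQL}). Since $2\xi_i(\xi_i-\xi_l)\geq\xi_i^2-\xi_l^2$, \eqref{H} gives
\begin{align*}
2\xi^{\t}DH\xi\geq d^{\t}H[\xi_1^2,\dots,\xi_N^2]^{\t}=|\xi|^2.
\end{align*}
Dividing $D$ by $\min_id_i$ completes the proof.
\end{ProofL}

\end{document}
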